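# Inventory Routing Has Approximation Threshold Θ(log log n) Unless NP Has Randomized Quasi-Polynomial Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A depot has to serve terminals in an undirected graph over a sequence of days. Each terminal has an interval of days in which it must be served. On each day we pay for a tree that joins the depot to the terminals served that day. This problem, Steiner Tree over Time, is the combinatorial core of the Inventory Routing problem. Bosman and Olver approximate both problems within $O(\log\log n)$, where $n$ is the size of the instance.

We prove that in general metrics this ratio is optimal up to a constant factor, unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{\mathrm{polylog}\,n})$. Under this assumption, an $\Omega(\log\log n)$ lower bound holds for (i) Steiner Tree over Time with unit edge costs and laminar intervals, (ii) Inventory Routing with one linear holding cost shared by all clients, and (iii) minimum-length TSP with time windows. We also prove, unconditionally, that the standard linear program for the first problem has integrality gap $\Omega(\log\log n)$.

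## 1 Introduction

Chuzhoy, Gupta, Naor and Sinha [8] showed that Priority Steiner Tree, Cost-Distance and Fixed-Charge Network Flow are hard to approximate within $\Omega(\log\log n)$, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log\log\log n)})$. They concluded that network design has an intermediate class of problems, harder than Steiner tree but easier than its directed version. They traced the hardness to *non-uniformity*: in their problems, different edges offer different kinds of service.

The upper bounds for these problems quoted in [8] are logarithmic, so two questions remain. Is $\log\log n$ ever the true answer for a network design problem? And can such hardness arise when all edges are alike? We answer both in the affirmative, under a standard complexity assumption. In the problems we study, time windows take over the role of priorities.

**Steiner Tree over Time (STT):** We are given an undirected graph with edge costs, a root $r$, and days $1,\dots,T$. Each terminal is located at a node and has a *window*, which is an interval of days. A solution buys one tree containing $r$ on each day. Every terminal must lie on the tree of some day in its window, and the total cost of the trees is to be minimized. The graph is the same on all days. The name is due to Bosman and Olver [6].

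**Inventory Routing (IRP):** A depot and $N$ clients lie in a metric space, and client $v$ needs $d_{vt}$ units of a product on day $t$. On each day a vehicle of unbounded capacity may make a tour from the depot. A demand may be delivered early, on a day $s\le t$, at a holding cost of $h^v_{st}$ per unit. The objective is the total tour length plus the total holding cost. In the basic *linear* case, $h^v_{st}=t-s$. The problem has been studied in Operations Research for four decades; see the survey [9].

**Time-Window TSP:** A server moves in a metric space at unbounded speed and must visit each request during its time window. The total distance travelled is to be minimized [14]. This is the offline version of service with deadlines [5].

Throughout, $n$ is the total number of nodes, terminals (or demands, or requests) and days in an instance.

### 1.1 Our Results and Related Work

Bosman and Olver [6, Theorem 1.1] gave a randomized polynomial-time $O(\log\log\min\{N,T\})$-approximation for IRP. It applies to STT as well, since up to a factor of two STT is the case where holding is free inside a window and prohibitive outside it. Our main theorem matches their bound.

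**Theorem 1.1** *There is a constant $c>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{\mathrm{polylog}\,n})$, no randomized polynomial-time algorithm approximates STT in general graphs within $c\log\log n$. This holds even if all edges have unit cost and the windows form a laminar family.*

Section 4 carries this bound over to IRP with linear holding costs and to Time-Window TSP. Under the same assumption, the approximation threshold of both STT and IRP in general metrics is therefore $\Theta(\log\log n)$.

Theorem 1.1 follows from a general embedding of Set Cover. Call a set system $(U,\mathcal S)$ *$\Delta$-bounded* if every set has at most $\Delta$ elements and every element lies in between $1$ and $\Delta$ sets. We assume $\Delta\ge2$ and $U\neq\emptyset$. Let $\nu=|U|+|\mathcal S|$, and let $\tau$ be the size of a smallest cover.

**Theorem 1.2** *There is a randomized algorithm that takes a $\Delta$-bounded set system, runs in time $\exp((\Delta\log\nu)^{O(1)})$, and outputs a number $\Phi$ and an STT instance with unit edge costs and laminar windows. The optimum of this instance is always at most $2\tau\Phi$. With probability at least $1/2$, it exceeds $\tau\Phi/32$.*

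**Inventory Problems:** Fukunaga, Nikzad and Ravi [13] obtained an $O(\log N)$-approximation for IRP, and a constant factor for periodic schedules. Nagarajan and Shi [19] obtained $O(\log T/\log\log T)$ for polynomial holding costs, which [6] then improved exponentially. As far as we know, the best published lower bound is the APX-hardness inherited from Steiner tree and TSP. Even the existence of a constant-factor algorithm is described as a long-standing open question in [17].

**Network Design:** Priority Steiner Tree has a logarithmic approximation [7], and Gholami and Hajiaghayi [15] recently showed that its natural linear program has a logarithmic integrality gap. So that relaxation cannot match the lower bound of [8]. Our results show that the multi-scale method of [8] does lead to the exact order of approximability once priorities are replaced by time.

**Techniques:** From [8] we take the plan of representing sets by long paths and placing terminals along them at $k$ geometrically decreasing scales. There, priorities stop a coarse path from switching to another set at a fine terminal. In a single metric, nothing stops such switching.

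We therefore allow switching, and label every edge with a set. At some scale, the label statistics of any solution are almost constant along most pieces of it. For each scale, our graph has a *counter* that adds up code vectors of the labels. A piece with constant statistics can then collect many terminals of that scale only if their elements lie in one set. The counters record sums of labels, not sequences, so the size of the graph is only $\exp(k^{O(1)})$. This is what makes the bound tight.

Several ingredients have precedents. The choice of a scale is the energy argument behind regularity lemmas for words [4, 12]. Paths that move in a fixed lattice direction appear in [10, 16]. Andrews [1] used a randomized construction to prove hardness of undirected network design.

**Paper Outline:** Section 2 builds a hard bounded set system and encodes its sets by vectors. Section 3 proves Theorems 1.2 and 1.1. Section 4 treats IRP, Time-Window TSP and the linear program.

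## 2 Set System Construction

We need hard Set Cover instances with gap $h$ and sets of size $2^{O(h)}$. Results of this type are known [21]. We include a short proof because $h$ must grow with the input. The construction is that of Lund and Yannakakis [18], in the form used in [8], with the power set replaced by a small universal family as in [20].

### 2.1 The Set System

We start from the following consequence of the PCP theorem and parallel repetition [2, 3, 11, 22]. This symmetric form is the one in [8, Section 2.1].

**Theorem 2.1** *There is a constant $\alpha>0$ with the following property. Given a 3SAT formula $\varphi$ of size $m$ and an even $\ell$, one can construct in time $m^{O(\ell)}$ a $15^{\ell/2}$-regular bipartite multigraph. Each vertex has a set of at most $8^\ell$ answers. Each edge $\rho$ has maps $\pi^1_\rho,\pi^2_\rho$ from the answers of its left and right endpoints to $\{0,1\}^\ell$. Call $\rho$ satisfied if the answers at its endpoints have the same image. Every edge can be satisfied on its own. If $\varphi$ is satisfiable, all edges can be satisfied at once. Otherwise, at most a $2^{-\alpha\ell}$ fraction can.*

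Let $h=\lceil\log\log m\rceil$, and choose an even $\ell=O(\log h)$ with $2^{\alpha\ell}>32h^2$. Let $\kappa$ be the number of vertices.

We need a family $\mathcal F$ of subsets of $\{0,1\}^\ell$ with this property: for all disjoint $A_1,A_2$ of size at most $4h$, some $A\in\mathcal F$ avoids $A_1$ and contains $A_2$. A random $A$ works for a given pair with probability at least $2^{-8h}$, and there are at most $(2^\ell+1)^{8h}$ pairs. The greedy algorithm therefore finds such a family of size $2^{O(h)}$, in time $2^{O(2^\ell)}=m^{o(1)}$.

There is a set $S(w,a)$ for every vertex $w$ and answer $a$. There is an element $(\rho,A)$ for every edge $\rho=(w_1,w_2)$ and every $A\in\mathcal F$. It belongs to $S(w_1,a)$ if $\pi^1_\rho(a)\in A$, and to $S(w_2,a)$ if $\pi^2_\rho(a)\notin A$.

**Theorem 2.2** *This system has size $m^{O(\log h)}$ and is $2^{O(h)}$-bounded. If $\varphi$ is satisfiable, then $\tau\le\kappa$. Otherwise, $\tau\ge h\kappa$.*

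*Proof.* A set has at most $15^{\ell/2}|\mathcal F|$ elements, and an element lies in at most $2\cdot8^\ell$ sets. Two answers that satisfy $\rho$ give two sets that cover all elements $(\rho,A)$. So every element lies in some set, and $\tau\le\kappa$ if $\varphi$ is satisfiable.

Now take a cover with fewer than $h\kappa$ sets. Fewer than $\kappa/4$ vertices have more than $4h$ chosen answers. By regularity, at least half of the edges avoid these vertices. For such an edge $\rho$, let $A_1,A_2$ be the images of the answers chosen at its two endpoints. They must intersect, since otherwise some $(\rho,A)$ is uncovered. Giving each vertex a random one of its chosen answers thus satisfies an expected fraction of at least $1/(32h^2)>2^{-\alpha\ell}$ of the edges. Hence $\varphi$ is satisfiable. $\square$

### 2.2 Encoding the Sets by Vectors

From now on, $(U,\mathcal S)$ is an arbitrary $\Delta$-bounded system. Write $\mathcal S_e$ for the family of sets containing $e$. Put
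$$C=\Delta^4,\qquad B=2C,\qquad \mu=\frac1{40B\Delta},\qquad D=\lceil 3\mu^{-2}\ln(2C\nu)\rceil .$$

**Classes:** Elements $e,e'$ *conflict* if some $\mathcal S_g$, $g\in U$, meets both $\mathcal S_e$ and $\mathcal S_{e'}$. An element conflicts with at most $\Delta^4$ elements, itself included. We can therefore greedily assign each element a *class* $c(e)\in\mathbb Z_C$ so that distinct elements of one class never conflict.

In particular, the families $\mathcal S_e$ within one class are disjoint. Let $\Pi_c$ be the partition of $\mathcal S$ that consists of the families $\mathcal S_e$ with $c(e)=c$, together with a singleton for each remaining set.

**Code vectors:** For $a,a'\in\mathbb R^D$, let $\langle a,a'\rangle=\frac1D\sum_i a_ia'_i$. To each pair $(c,K)$ with $K\in\Pi_c$ we assign a vector $\phi(c,K)\in\{\pm1\}^D$, so that vectors of distinct pairs have inner product at most $\mu$ in absolute value. This too can be done greedily. There are at most $C\nu$ pairs, and by Hoeffding's inequality each chosen vector rules out at most a $2e^{-\mu^2D/2}<1/(C\nu)$ fraction of the cube.

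Let $f_c(S)=\phi(c,K)$, where $K$ is the part of $\Pi_c$ that contains $S$. Let $\phi(e)=\phi(c(e),\mathcal S_e)$. Then
$$f_{c(e)}(S)=\phi(e)\quad\text{whenever } e\in S. \tag{1}$$

The next lemma is a robust converse to (1). It allows a signed mixture of sets and an unknown offset.

**Lemma 2.1** *Let $p\in\mathbb R^{\mathcal S}$ satisfy $\|p\|_1\le B$, and let $u_c=\sum_Sp_Sf_c(S)$. Let $E\subseteq U$ be nonempty. Suppose that the vectors $a_e=\phi(e)-u_{c(e)}$, $e\in E$, are pairwise within $\ell_\infty$-distance $1/(10\Delta)$. Then some set of $\mathcal S$ contains $E$.*

*Proof.* We may assume $|E|\ge2$. Distinct elements of one class have $\|a_e-a_{e'}\|_\infty=2$, so the elements of $E$ have distinct classes. Write $p(K)=\sum_{S\in K}p_S$ and $\epsilon=1/(5\Delta)$.

Let $e\in E$ have class $c$. Then $a_e=\sum_{K\in\Pi_c}\lambda_K\phi(c,K)$, where $\lambda_K=\mathbf 1[K=\mathcal S_e]-p(K)$ and $\sum_K|\lambda_K|\le 2B$. So $\langle a_e,\phi(c,K)\rangle$ is within $2B\mu$ of $\lambda_K$. For any other $e'\in E$, the vector $a_{e'}$ is a similar combination of code vectors of a different class, so $|\langle a_{e'},\phi(c,K)\rangle|\le2B\mu$. The two inner products differ by at most $1/(10\Delta)$. Therefore
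$$\big|\,p(K)-\mathbf 1[K=\mathcal S_e]\,\big|\le 4B\mu+\frac1{10\Delta}=\epsilon\qquad(e\in E,\ K\in\Pi_{c(e)}). \tag{2}$$

Fix $e\in E$. By (2), some $S\in\mathcal S_e$ has $p_S\ge(1-\epsilon)/\Delta>\epsilon$. Take any other $e'\in E$, and let $K$ be the part of $\Pi_{c(e')}$ containing $S$. We show that $p(K)>\epsilon$. By (2), this forces $K=\mathcal S_{e'}$, and so $e'\in S$.

If $K=\{S\}$, the claim is clear. Otherwise $K=\mathcal S_g$ for some $g$ of class $c(e')$, and $\mathcal S_g$ meets $\mathcal S_e$. There are no conflicts within a class. Hence a set in $\mathcal S_g\setminus\mathcal S_e$ contains no element of class $c(e)$, and a set in $\mathcal S_e\setminus\mathcal S_g$ contains no element of class $c(e')$. Each such set is one of the added singletons of the corresponding partition, so by (2) its weight is at most $\epsilon$ in absolute value. Thus $p(K)\ge1-\epsilon-2\Delta\epsilon>\epsilon$. $\square$

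## 3 Hardness of Steiner Tree over Time

We now prove Theorem 1.2. The instance has $k$ levels. Level $1$ has the shortest windows and the most widely spaced terminals, and corresponds to the highest priority in [8].

### 3.1 The Reduction from Set Cover

The parameters are
$$z=D^3,\qquad b=650zB\Delta,\qquad k=B(1+CD)(4zb)^2,$$
$$L_j=(4zb)^{k-j}\ \ (0\le j\le k),\qquad \delta_j=bL_j\ \ (1\le j\le k),\qquad H=L_0^2,\qquad q=4H .$$
Note that $L_{j-1}=4z\delta_j$, and that $4\delta_j$ divides $H$ and every $\delta_i$ with $i<j$.

**Heights:** Each node other than the root has a height $s\in\{0,\dots,H\}$. The multiples of $4\delta_j$ are the *level-$j$ boundaries*. They cut the heights into *level-$j$ periods*, and each period consists of four *quarters* of length $\delta_j$.

Let $g_j$ be the $4\delta_j$-periodic function with $g_j(s)=\min\{s,\delta_j,4\delta_j-s\}$ on $[0,4\delta_j]$. Its slope $\sigma_j(s)=g_j(s+1)-g_j(s)$ equals $+1,0,0,-1$ on the four quarters.

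**States:** A *state* is a tuple $Z=(Z_1,\dots,Z_k)$ with $Z_j=(Y_j,R_j)$, where
$$Y_j\in\mathbb Z_q^D,\qquad R_j\in\mathbb Z_C\times(\mathbb Z_q^D)^{j-1}.$$
We call $Y_j$ the level-$j$ *counter* and $R_j$ the level-$j$ *register*. The first component of $R_j$ is its class, $c(R_j)$. Let $\Omega$ be the set of all states, and let $\Phi=H|\Omega|$. We write $Z_{<j}$ and $Z_{\ge j}$ for the obvious sub-tuples.

**The graph:** Let $[s,Z]$ denote the pair $(s,Z)$ with $R_j$ erased for every $j$ such that $s$ is a level-$j$ boundary. These are the nodes of a multigraph $\Gamma$.

For every $s<H$, $Z\in\Omega$ and $S\in\mathcal S$, there is a unit-cost edge with *label* $S$ between $[s,Z]$ and $[s+1,Z']$. Here $Z'$ has the same registers as $Z$, and
$$Y'_j=Y_j+\sigma_j(s)\,f_{c(R_j)}(S)\qquad(1\le j\le k).$$
We say that this edge *carries* the registers of $Z$. Along a walk, the carried register $R_j$ can change only at a level-$j$ boundary.

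Finally, the root is joined to every node of height $0$ by an edge of cost $H$. Subdividing these edges makes all costs equal to one without changing the optimum.

**Days and windows:** There is one day for each state in $\Omega$. Two days lie in the same *level-$j$ window* if they have the same components $Z_{\ge j}$, and their counters $Y_1,\dots,Y_{j-1}$ agree modulo $\delta_j$. Every level-$j$ window is contained in a level-$(j+1)$ window. The windows thus form a laminar family, and we order the days so that each window is an interval.

**Sites and terminals:** A *level-$j$ site* is a pair $\xi=(s,Z)$, where $s$ is the midpoint of a level-$j$ period and $Z\in\Omega$. It belongs to the level-$j$ window that contains $Z$.

For every $j$, every such $s$ and every $Z_{<j}$, choose $\gamma_j(s,Z_{<j})\in\mathbb Z_C$ uniformly and independently. This is the only use of randomness. Define the *stamp*
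$$\theta_j(s,Z_{<j})=\big(\gamma_j(s,Z_{<j}),\,Y_1,\dots,Y_{j-1}\big).$$
The class of the site $\xi=(s,Z)$ is $c(\xi)=c(R_j)+\gamma_j(s,Z_{<j})$. The sites of one window all have the same $Z_{\ge j}$, so their classes are independent and uniform.

A pair $(\xi,e)$ with $e\in U$ is a *level-$j$ terminal* if $c(e)=c(\xi)$. Its window is that of $\xi$. It is located at the node $[s,Z']$, where $Z'$ agrees with $Z$ except that
$$Z'_j=\big(Y_j+\delta_j\phi(e),\ R_j+\theta_j(s,Z_{<j})\big).$$

Informally, a counter accumulates code vectors in the first quarter of a period, rests around the terminal, and unwinds in the last quarter. The register fixes which code is used during the period, and it separates different sites of one window. As we see next, the day acts as an additive mask on both. This lets paths of different sets meet at a fine terminal, whatever they are doing at coarser levels.

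### 3.2 Yes-instance

Fix a set $S$ and a day $\hat Z$, with components $(\hat Y_j,\hat R_j)$. We define states $Z(s)$ for $0\le s<H$, by induction on the level $j$. Let $s^*=4\delta_j\lfloor s/4\delta_j\rfloor+2\delta_j$ be the midpoint of the current period, and put
$$R_j(s)=\hat R_j+\theta_j\big(s^*,Z_{<j}(s^*)\big),\qquad Y_j(s)=\hat Y_j+g_j(s)\,f_{c(R_j(s))}(S). \tag{3}$$
The register $R_j(s)$ changes only at level-$j$ boundaries. There it is erased and $g_j$ vanishes. Hence the nodes $[s,Z(s)]$ form a path whose edges all have label $S$. We call this path the *track* of $S$ on day $\hat Z$.

**Lemma 3.1** *If $(\xi,e)$ is a terminal and $e\in S$, then the track of $S$ passes through this terminal on some day of its window.*

*Proof.* Let $\xi=(s,Z)$ have level $j$. In (3), the functions $Z_{<i}(\cdot)$ depend only on $\hat Z_{<i}$. So for $i=1,\dots,j-1$ in turn, we can choose first $\hat R_i$ and then $\hat Y_i$ to make $Z_i(s)=Z_i$. Since $\delta_j$ divides both $s$ and $\delta_i$, it divides $g_i(s)$. Hence $\hat Y_i\equiv Y_i\pmod{\delta_j}$. Put $\hat Z_{\ge j}=Z_{\ge j}$. The day $\hat Z$ then lies in the window of $\xi$.

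At level $j$ we have $s^*=s$ and $g_j(s)=\delta_j$. So $R_j(s)=R_j+\theta_j(s,Z_{<j})$, which has class $c(e)$. By (1), $Y_j(s)=Y_j+\delta_j\phi(e)$.

For $i>j$, the height $s$ is a level-$i$ boundary. So $Y_i(s)=Y_i$, and $R_i$ is erased. $\square$

**Theorem 3.1** *For every outcome of the random choices, the optimum is at most $2\tau\Phi$.*

*Proof.* On each day, buy the tracks of the sets in a smallest cover, and join each track to the root. This costs at most $2\tau H$ per day, and it is feasible by Lemma 3.1. $\square$

### 3.3 No-instance

**Theorem 3.2** *With probability at least $1/2$, every solution costs more than $\tau\Phi/32$.*

We first show that a small family of idealized straight paths, called rays, misses many terminals. We then show that at some level every cheap solution behaves like such a family.

Put $Q=\nu(40zB+1)^{CD}$. We use the following inequalities, which are verified in Section 3.4:
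$$z\ge B,\qquad z\ge C\Delta\big(\ln(zQ)+16\big),\qquad 2k\nu|\Omega|\le e^{L_0}. \tag{4}$$
Let $P_j=\Phi/(4\delta_j)$ be the number of level-$j$ sites.

**Rays:** A *level-$j$ ray* consists of a level-$j$ site $(s,Z)$, a set $S\in\mathcal S$, and vectors $\tilde u_c\in[-B,B]^D$ for $c\in\mathbb Z_C$, whose entries are multiples of $1/(20z)$. At most $Q$ rays start at each site.

The ray *touches* a site $(s',Z')$ of the same window if $s\le s'\le s+4z\delta_j$ and, for every $i<j$,
$$R'_i=R_i\qquad\text{and}\qquad \big\|Y'_i-Y_i-(s'-s)\,\sigma_i(s)\,\tilde u_{c(R_i)}\big\|_\infty<\delta_j/2,$$
where distances are taken modulo $q$. Within a window, the counters $Y_i$ with $i<j$ agree modulo $\delta_j$. So a ray touches at most one site at each height, and at most $z+1\le2z$ sites in all. None of this depends on the random choices.

Let $\mathcal L$ be a family of level-$j$ rays, let $\xi$ be a level-$j$ site, and let $e\in U$. The pair $(\xi,e)$ is *open* for $\mathcal L$ if no ray of $\mathcal L$ both touches $\xi$ and has a set containing $e$.

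**Lemma 3.2** *With probability at least $1/2$, the following holds for every $j$ and every family $\mathcal L$ of level-$j$ rays. If $\omega$ pairs are open for $\mathcal L$, then the number of open pairs that are terminals is at least*
$$\frac{\omega}{2C}-\Delta|\mathcal L|\ln(zQ)-\frac{2|U|P_j}{z}.$$

*Proof.* Fix $j$, an element $e$, and a level-$j$ window $W$ with $P_W$ sites. Let $\mathcal A$ range over all families of rays that start in $W$. Let $\omega(\mathcal A)$ be the number of sites of $W$ that $\mathcal A$ does not touch. Let $X(\mathcal A)$ be the number of these sites that have class $c(e)$.

The variable $X(\mathcal A)$ is binomial with parameters $\omega(\mathcal A)$ and $1/C$, so $\mathbb E\exp(-X(\mathcal A))\le\exp(-\omega(\mathcal A)/2C)$. It follows that
$$\mathbb E\sum_{\mathcal A}(zQ)^{-|\mathcal A|}\exp\Big(\frac{\omega(\mathcal A)}{2C}-X(\mathcal A)\Big)\le\Big(1+\frac1{zQ}\Big)^{QP_W}\le\exp(P_W/z).$$
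By Markov's inequality, the sum is at most $\exp(2P_W/z)$, except with probability $\exp(-P_W/z)$. In that case, every $\mathcal A$ satisfies
$$X(\mathcal A)\ge\frac{\omega(\mathcal A)}{2C}-|\mathcal A|\ln(zQ)-\frac{2P_W}z. \tag{5}$$

We have $P_W/z\ge H/(4z\delta_1)=L_0$, and there are at most $k\nu|\Omega|$ triples $(j,e,W)$. By (4), with probability at least $1/2$, inequality (5) holds for all of them.

Given $\mathcal L$, apply (5) to the rays of $\mathcal L$ that start in $W$ and whose set contains $e$. Then sum over $W$ and $e$. Each ray is counted at most $\Delta$ times. $\square$

Assume from now on that the conclusion of Lemma 3.2 holds. Suppose, for contradiction, that some solution costs at most $\tau\Phi/32$.

**From trees to walks:** Delete the root from each day's tree. Every remaining component was attached by an edge of cost $H$. Replace the component by a walk that traverses each of its edges twice. Extend this walk by at most $H$ arbitrary steps, so that its length is a positive multiple of $H$.

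We obtain walks in $\Gamma$ of total length at most $\tau\Phi/16$. Each walk has a day, and every terminal is visited by a walk whose day lies in its window.

**Choosing a level:** Suppose step $t$ of a walk uses an edge with label $S$. Let
$$F(t)=\pm\big(1,(f_c(S))_{c\in\mathbb Z_C}\big)\in\{\pm1\}^{1+CD},$$
with the plus sign if the step goes up and the minus sign if it goes down.

For $0\le j\le k$, cut every walk into blocks of $L_j$ steps, and let $F_j(t)$ be the average of $F$ over the block containing $t$. These partitions are nested, so the differences $F_j-F_{j-1}$ are orthogonal. For a uniformly random step $t$, this gives
$$\sum_{j=1}^k\mathbb E\,\|F_j(t)-F_{j-1}(t)\|_2^2\le 1+CD .$$
Fix a level $j$ whose term is at most $(1+CD)/k=1/(B(4zb)^2)$. Write $\delta=\delta_j$ and $P=P_j$.

An *arc* is a block of $L_{j-1}=4z\delta$ steps. The number of arcs satisfies
$$N_{\rm arc}\le\frac{\tau\Phi}{16\cdot4z\delta}=\frac{\tau P}{16z}. \tag{6}$$
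An arc *collects* a level-$j$ terminal if it visits the terminal and its day lies in the terminal's window. Every level-$j$ terminal is collected by some arc. All terminals collected by one arc have the same window.

Call an arc *steady* if the average of $\|F_j-F_{j-1}\|_\infty$ over its steps is at most $1/(4zb)$. On any other arc, the average of $\|F_j-F_{j-1}\|_2^2$ exceeds $(4zb)^{-2}$. So at most $N_{\rm arc}/B$ arcs are unsteady.

Let $\bar F=(\bar\sigma,(\bar f_c)_c)$ be the mean of $F$ on a steady arc. Put $\eta=5/b=1/(130zB\Delta)$. Every subwalk $I$ of the arc satisfies
$$\Big\|\sum_{t\in I}F(t)-|I|\,\bar F\Big\|_\infty\le5L_j=\eta\delta. \tag{7}$$
Indeed, the complete $L_j$-blocks in $I$ contribute at most $L_{j-1}/(4zb)=L_j$. There are at most two incomplete blocks, and each contributes at most $2L_j$.

The first coordinate of $\sum_{t\in I}F(t)$ is the net gain in height along $I$, which we denote by $\mathrm{rise}(I)$. A steady arc is *slow* if $|\bar\sigma|<1/B$, and *fast* otherwise.

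**Lemma 3.3** *Every arc collects at most $3z$ terminals. A slow arc collects at most $3z/B$.*

*Proof.* We claim that a walk between two distinct level-$j$ terminals of one window must reach a height at distance $\delta$ from its starting height. Suppose it does not. Then it stays where $\sigma_j=0$, and it meets no boundary of a level $i\le j$. So the two terminal nodes have the same height, the same registers $R_1,\dots,R_j$, and the same counter $Y_j$.

The two sites share $Z_{\ge j}$, so their stamps are equal. The stamp contains $Y_1,\dots,Y_{j-1}$, so the sites are equal. Equality of the level-$j$ counters then gives $\phi(e)=\phi(e')$, and hence $e=e'$. This proves the claim.

Distinct terminals of one window are therefore at least $2\delta$ steps apart, and an arc collects at most $2z+1\le3z$ of them.

Now consider a steady arc. If a subwalk $I$ has rise $0$, then $|I|\,|\bar\sigma|\le\eta\delta$ by (7). Applying (7) to its prefixes shows that $I$ stays within $2\eta\delta<\delta$ of its starting height. By the claim, the arc collects at most one terminal at each height. If the arc is slow, its heights span at most $4z\delta/B+\eta\delta$. This range contains at most $z/B+2\le3z/B$ midpoints. $\square$

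**Lemma 3.4** *For every fast arc there is a family of at most two rays for which none of the terminals collected by the arc is open.*

*Proof.* Assume that the arc collects some terminal. Reversing the arc if necessary, assume $\bar\sigma\ge1/B$.

Let $p_S$ be the number of upward steps with label $S$, minus the number of downward ones, divided by $4z\delta\bar\sigma$. Then $\|p\|_1\le B$. The vectors $u_c=\sum_Sp_Sf_c(S)$ satisfy $u_c=\bar f_c/\bar\sigma$ and $\|u_c\|_\infty\le B$.

Write $f_c(I)$ for the part of $\sum_{t\in I}F(t)$ indexed by $c$. By (7), every subwalk $I$ has the following properties.

- (a) $\mathrm{rise}(I)\ge-\eta\delta$.
- (b) If $\mathrm{rise}(I)=0$, then $|I|\le B\eta\delta$.
- (c) $\|f_c(I)-\mathrm{rise}(I)\,u_c\|_\infty\le(1+B)\eta\delta\le2B\eta\delta$ for every $c$.

*Step 1: one set contains all the collected elements.* Let $(\xi,e)$ and $(\xi',e')$ be distinct collected terminals. By the proof of Lemma 3.3, they have different heights, say $s<s'\le s+4z\delta$. By (a), the arc visits them in this order. Let $I$ be the subwalk between them. Again by (a), $I$ stays within the heights $[s-\eta\delta,\,s'+\eta\delta]$.

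For each multiple $a$ of $\delta$ in $[s,s']$, call the part of $I$ between its first and last visits to height $a$ a *pause*. By (a), the pauses are disjoint and occur in increasing order of $a$. There are at most $4z+1$ of them. By (b), each changes $Y_j$ by at most $B\eta\delta$ in every coordinate.

The rest of $I$ consists of at most $4z$ *crossings*. Each crossing climbs through one level-$j$ quarter, with all its interior nodes strictly inside that quarter. So $\sigma_j$ and the carried register $R_j$ are constant on it. By (c), it changes $Y_j$ by $\sigma_j\delta u_{c(R_j)}$, up to an error of $2B\eta\delta$.

All crossings in one period carry the same $R_j$, because $I$ meets no level-$j$ boundary between them. The main terms of a complete period therefore cancel. The initial half-period carries the register of the first terminal and contributes $-\delta u_{c(e)}$. Likewise, the final half-period contributes $\delta u_{c(e')}$. Hence the total change of $Y_j$ along $I$, computed over the integers, is within $13zB\eta\delta=\delta/(10\Delta)$ of $\delta(u_{c(e')}-u_{c(e)})$.

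The two terminals have the same window, so this change is congruent to $\delta(\phi(e')-\phi(e))$ modulo $q$. Since $q>4z\delta+2\delta$, the two are equal. We conclude that
$$\big\|(\phi(e)-u_{c(e)})-(\phi(e')-u_{c(e')})\big\|_\infty\le\frac1{10\Delta}.$$
By Lemma 2.1, a single set $S$ contains the elements of all the collected terminals.

*Step 2: two rays touch all the collected sites.* Obtain $\tilde u_c$ by rounding each entry of $u_c$ to a nearest multiple of $1/(20z)$.

If $j\ge2$, group the collected terminals by the level-$(j-1)$ quarter that contains their height. The arc has length $L_{j-1}<\delta_{j-1}$, so there are at most two groups. If $j=1$, use a single group. For each group, take the ray that starts at the site $(s,Z)$ of its lowest terminal, with set $S$ and vectors $\tilde u_c$. This ray touches $(s,Z)$.

Let $(s',Z')$ be the site of another terminal in the group, and let $I$ be the subwalk between the two terminals. The heights $s$ and $s'$ are at distance at least $2\delta$ from the ends of the level-$(j-1)$ quarter, so $I$ stays strictly inside it. Hence, for every $i<j$, both $R_i$ and $\sigma_i$ are constant along $I$. This gives $R'_i=R_i$ and $Y'_i=Y_i+\sigma_i(s)f_{c(R_i)}(I)$. By (c),
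$$\big\|f_{c(R_i)}(I)-(s'-s)\,\tilde u_{c(R_i)}\big\|_\infty\le2B\eta\delta+\frac{4z\delta}{40z}<\frac\delta2 .$$
So the ray touches $(s',Z')$. $\square$

*Proof of Theorem 3.2.* Let $\mathcal L$ consist of the rays that Lemma 3.4 gives for all the fast arcs. By (6), $|\mathcal L|\le\tau P/(8z)$. Let $n_\xi$ be the number of these rays that touch the site $\xi$. Then $\sum_\xi n_\xi\le2z|\mathcal L|\le\tau P/4$.

Any $n_\xi$ sets leave at least $\tau-n_\xi$ elements uncovered, because one more set for each uncovered element completes a cover. So at least $3\tau P/4$ pairs are open. Also, $|U|\le\Delta\tau$. By Lemma 3.2 and (4), the number of open terminals is at least
$$\tau P\left(\frac3{8C}-\frac{\Delta(\ln(zQ)+16)}{8z}\right)\ge\frac{\tau P}{4C}.$$

No fast arc collects an open terminal. By Lemma 3.3 and (6), the unsteady and slow arcs together collect at most
$$\frac{N_{\rm arc}}B\cdot3z+N_{\rm arc}\cdot\frac{3z}B\le\frac{6\tau P}{16B}=\frac{3\tau P}{16C}<\frac{\tau P}{4C}$$
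terminals. So some terminal is not served, a contradiction. $\square$

### 3.4 Setting the Parameters

We first verify (4). The definition of $D$ gives $D\ge\max\{7C^2\Delta,\ 41B,\ \ln\nu\}$. Hence $z=D^3\ge B$ and $40zB+1\le D^4$. Moreover,
$$\ln(zQ)+16\le3\ln D+D+4CD\ln D+16\le7CD\ln D .$$
Multiplying by $C\Delta$ gives at most $D^2\ln D\le z$.

Next, $k\ge\max\{10,\,C,\,D,\,4zb\}$, so $\ln q=\ln4+2k\ln(4zb)\le3k^2$. Since $|\Omega|\le C^kq^{k^2D}$, we get
$$\ln(2k\nu|\Omega|)\le4k^5\le4^k\le L_0 .$$

The numbers of nodes, edges, terminals and days are all $O(k\nu\Phi)=\exp(O(k^5))$, and $k=(\Delta\log\nu)^{O(1)}$. The construction, including the greedy choice of code vectors, takes time $\exp(O(k^5))$. Together with Theorems 3.1 and 3.2, this proves Theorem 1.2.

*Proof of Theorem 1.1.* Apply Theorem 1.2 to the system of Theorem 2.2. Both $\Delta=2^{O(h)}$ and $\log\nu$ are polylogarithmic in $m$. So the instance has size $n\le m^{\mathrm{polylog}\,m}$, and $\log\log n=O(h)$.

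If $\varphi$ is satisfiable, the optimum is at most $2\kappa\Phi$. Otherwise, with probability at least $1/2$, it exceeds $h\kappa\Phi/32$. The ratio between these bounds is $h/64=\Omega(\log\log n)$. For a small enough $c$, running a $c\log\log n$-approximation on a few independent copies of the instance therefore decides 3SAT, with bounded error, in time $m^{\mathrm{polylog}\,m}$. $\square$

## 4 Hardness of Other Network Design Problems

In this section, $\mathrm{OPT}$ denotes the optimum of the STT instance from Section 3.

### 4.1 Inventory routing

General holding costs can express windows directly. We show that a single linear holding cost suffices, if the days are spread out.

**Theorem 4.1** *Unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{\mathrm{polylog}\,n})$, IRP in general metrics has no randomized polynomial-time $c\log\log n$-approximation, for some constant $c>0$. This holds even if $h^v_{st}=t-s$ for all clients.*

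*Proof.* The depot is the root, the clients are the nodes that hold terminals, and the metric is the shortest-path metric. There are at most $\beta=k\nu\Phi$ terminals. Put $M=2\nu\Phi\beta|\Omega|$.

Place the original days on a longer time axis, in their order. Two consecutive original days are placed $M^j$ apart, where $j$ is the least level at which they share a window, or $j=k+1$ if there is none. A level-$j$ window then spans at most $|\Omega|M^j$ time units. Every original day before the window precedes it by at least $M^{j+1}$.

For each level-$j$ terminal, add a demand of $1/(\beta|\Omega|M^j)$ at its node, due on the last day of its window. Scaling all demands and distances by a common factor makes them integers.

An STT solution yields tours of at most twice its cost, with total holding cost at most $1$.

Conversely, take an IRP solution. Demands fall only on original days. So we may postpone each tour to the first original day on or after it, merging tours where needed, at no extra cost. If some terminal is now not visited within its window, its demand costs at least $M/(\beta|\Omega|)=2\nu\Phi\ge\mathrm{OPT}$ to hold. Otherwise, the tours contain a feasible STT solution.

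The IRP optimum therefore lies between $\mathrm{OPT}$ and $2\,\mathrm{OPT}+1$. The new horizon is at most $|\Omega|M^{k+1}=\exp(k^{O(1)})$, so the proof of Theorem 1.1 applies with a smaller constant. $\square$

### 4.2 Time-window TSP

**Theorem 4.2** *Unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{\mathrm{polylog}\,n})$, Time-Window TSP in general metrics has no randomized polynomial-time $c\log\log n$-approximation, for some constant $c>0$.*

*Proof.* Turn every terminal into a request with the same window. Add a request at the root at each of the exact times $\frac12,\frac32,\dots,T+\frac12$.

Between times $t-\frac12$ and $t+\frac12$, any feasible route is a closed walk through the root. Using a spanning tree of this walk on day $t$ gives a feasible STT solution. Conversely, the server can walk around the tree of day $t$ at time $t$. The optimum thus lies between $\mathrm{OPT}$ and $2\,\mathrm{OPT}$, and Theorem 1.1 applies. $\square$

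### 4.3 The linear programming relaxation

The algorithms of [6, 19] round the following relaxation. On each day, it assigns nonnegative weights to trees containing the root. For each terminal, the trees that contain it must have total weight at least $1$ over the days of its window. The objective is the weighted cost of the trees.

**Theorem 4.3** *There are arbitrarily large STT instances, with unit edge costs and laminar windows, on which this relaxation has integrality gap $\Omega(\log\log n)$.*

*Proof.* We use the standard gap example for Set Cover. Both the elements and the sets are the nonzero vectors of $\mathbb F_2^h$, and $e\in S$ if their inner product is $1$. This system is $2^h$-bounded. Fewer than $h$ vectors always have a common nonzero orthogonal vector, so $\tau\ge h$. On the other hand, weight $2^{1-h}$ on every set is a fractional cover of value less than $2$.

Apply the reduction, and fix an outcome with $\mathrm{OPT}>h\Phi/32$. On each day, give weight $2^{1-h}$ to every track, together with its root edge. This is feasible by Lemma 3.1, and it costs at most $4\Phi$. The gap is therefore at least $h/128$, while $n\le\exp(2^{O(h)})$. $\square$

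## 5 Conclusions

Unless NP has randomized quasi-polynomial algorithms, the approximability of Steiner Tree over Time and of Inventory Routing in general metrics is $\Theta(\log\log n)$. The intermediate class proposed in [8] thus contains problems for which $\log\log n$ is the exact order. These problems need only one undirected graph, with identical edges.

Several questions remain. Our reduction uses randomness only to choose the classes of the sites, and an explicit choice satisfying Lemma 3.2 would make it deterministic. Our counters have high dimension, so the proof says nothing about planar graphs or the Euclidean plane. Finally, for Time-Window TSP we have proved only a lower bound, and we do not know whether it is tight.
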